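\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\GE}{\mathsf{GE}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Du}{\Delta_{\mathsf{Uncoded}}}
\newcommand{\Dc}{\Delta_{\mathsf{Coded}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Maximum Coding Gain for Weighted Age of Information over Erasure Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far coding across sources can reduce the weighted average age of information ($\AoI$) when an aggregator serves many sources over one packet erasure channel without feedback. The \emph{coding gain} is the $\AoI$ of the best uncoded schedule divided by that of the best code, both designed for known channel statistics. Over Markov erasure channels with $S\ge2$ states, with the number of sources and their weights unrestricted, we show that the supremum of the gain lies between $2S-2$ and $2S+O(S^{2/3})$. Over all stationary erasure channels, the supremum is exactly $\coth\frac1{2L}$ when the weights take at most $L$ values, and it is $(2+o(1))\ln K/\ln\ln K$ for at most $K$ sources with arbitrary weights. The lower bounds come from binary linear codes that align the interference between priority classes in time, on channels with widely separated time scales. The upper bounds hold for all codes with error-free recovery, even if the erasures are known in advance. In contrast, systematic maximum distance separable ($\MDS$) block codes whose samples are taken by the start of each block never gain more than $11/3$.
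\end{abstract}

\section{Introduction}
In large monitoring networks, many sensors report through a shared gateway, and the link from the gateway to the monitor often loses packets and returns no acknowledgments. The freshness of the monitor's view is measured by the \emph{age of information} ($\AoI$) \cite{Survey}. The gateway can forward one update per packet, or it can send combinations of updates from different sensors. Whether the second option deserves its complexity depends on how much $\AoI$ it can save.

Singhvi and Mankar \cite{SM} call this saving the \emph{coding gain}. For a fixed Gilbert-Elliott ($\GE$) channel with erasure probability $\cP$, many equally important sources and long blocks, they find that $\MDS$ coding improves on round robin by a factor approaching $1+\cP$. The code turns random deliveries into regular ones, which is worth at most a factor of two there. This leaves open whether two is a limit of coding itself, or only of that code and that setting. We show that coding has a second benefit when the channel has memory and the sources have different priorities. It lets each priority class use almost all the receptions that matter to it, although the aggregator never learns which receptions these are. We determine how large the resulting gain can be.

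{\em Related Works}: For a single source, fixed and incremental redundancy are compared in \cite{YNSZ}. The authors of \cite{NTN} show that a single source needs no coding over a memoryless erasure channel if an update fits in one channel use. The benefit of coding in a two-user broadcast channel with feedback is studied in \cite{CB}. Among uncoded systems with losses that are independent over time, a memoryless randomized schedule is within a factor of two of the best schedule with feedback \cite{KSM}, and open-loop cyclic schedules for weighted $\AoI$ are designed in \cite{LUA}. When every user has a separate adversarial channel, the competitive ratio of online scheduling grows polynomially in the number of users \cite{BBS}. In our system all sources share one channel and one destination. The closest work is \cite{SM}, and we know of no earlier example in its architecture with an unbounded coding gain.

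Our code borrows the idea of blind interference alignment from Jafar \cite{Jafar}, who uses the staggered coherence intervals of wireless links to align interference without knowing the channel coefficients. Here the states of a single erasure channel play the role of the different receivers. Our bound for Markov channels uses the classical fact that a Loewner matrix of a rational function has rank at most the degree of the function \cite{AA}.

{\em Contributions:} We compare the best code with the best uncoded schedule, so that none of the gain is due to a poor choice of schedule. We obtain the following results.
\begin{itemize}
\item Over Markov channels with $S\ge 2$ states and all weighted systems, the supremum of the gain is between $2S-2$ and $2S+O(S^{2/3})$ (Theorem~\ref{thm:S}). The $\GE$ channel is the case $S=2$.
\item Over all stationary channels, the supremum is exactly $\coth\frac1{2L}$ for $L$ priority classes (Theorem~\ref{thm:L}), and $(2+o(1))\ln K/\ln\ln K$ for at most $K$ weighted sources (Theorem~\ref{thm:K}).
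\item Systematic $\MDS$ block codes that sample by the start of each block gain at most $11/3$, however the blocks are chosen and interleaved (Theorem~\ref{thm:MDS}). They can therefore be suboptimal by a factor linear in $S$.
\end{itemize}
The lower bounds use only XOR operations and no feedback. The upper bounds allow nonlinear codes and advance knowledge of the erasures. These are extremal results: our constructions use very unequal weights, widely separated time scales and erasure probabilities close to one. We do not determine the exact supremum for a fixed $S\ge2$.

\section{System Model}
There are $K$ sources, an aggregator and a destination, and time is measured in slots of one packet each. At every integer time $t\ge1$, source $i$ can supply a sample $U_{i,t}$. The samples are independent and uniform on $\mathbb F_2^b$, where $b\ge1$ is arbitrary. At time $t$ the aggregator sends a packet $X_t\in\mathbb F_2^b$, which is either received at once or erased. The aggregator and the destination may share a random seed. The samples, the seed and the erasure sequence are mutually independent.

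A sample is \emph{recovered} by time $t$ if, for the realized seed and erasure sequence, it is a function of the packets received up to time $t$. For real $t\ge0$, let $u_i(t)$ be the latest sampling time among the recovered samples of source $i$, or $0$ if there is none. The $\AoI$ of source $i$ is $\delta_i(t)\triangleq t-u_i(t)$. Given weights $w_i>0$, the weighted average $\AoI$ is
\begin{equation}
\Delta\triangleq\limsup_{\tau\to\infty}\sum_{i}w_i\Delta_i(\tau),\qquad
\Delta_i(\tau)\triangleq\frac1\tau\,\E\int_0^\tau\delta_i(t)\,dt ,
\end{equation}
where $\tau$ is an integer. Sources of equal weight form a \emph{class}. One may add a packet duration to every age, as in \cite{SM}. This changes none of our theorems, since it cannot increase a gain and the ages in our constructions tend to infinity.

For real $0\le s<t$, let $R(s,t)$ be the number of packets received in $(s,t]$. Let $D_i(s,t)$ be the number of samples of source $i$ that are taken after time $s$ and recovered by time $t$. Writing $\iint$ for integration over $0<s<t<\tau$, we have
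\begin{equation}\label{eq:area}
\int_0^\tau\delta_i(t)\,dt=\iint\mathbf 1\{D_i(s,t)=0\}.
\end{equation}

\subsection{Uncoded Status-update System}
A \emph{schedule} sends in slot $t$ the current sample of one source, chosen as a function of $t$ and the seed. This covers round robin and all periodic, aperiodic and randomized open-loop policies. We write $\Du$ for the infimum of $\Delta$ over schedules.

\subsection{Coded Status-update Systems}
In a \emph{code}, $X_t$ is any function of the seed and of the samples taken up to time $t$. We write $\Dc$ for the infimum of $\Delta$ over codes. For systems with $\Dc<\infty$, the coding gain is
\begin{equation}
\cG\triangleq\Du/\Dc .
\end{equation}
In a \emph{clairvoyant code}, $X_t$ may also depend on the entire erasure sequence. This includes every use of feedback.

We use the following \emph{layered code} for $L$ classes of sizes $K_1,\dots,K_L$. Its parameters are group sizes $k_\ell$ dividing $K_\ell$, integers $h_0=1,h_1,\dots,h_L$ each dividing the next, and block lengths $B_\ell$ that are multiples of $h_L$. Starting from slot $1$, we cut time into \emph{$\ell$-cells} of $h_\ell$ slots, and also into \emph{$\ell$-blocks} of $B_\ell$ slots.

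Class $\ell$ is split into groups of $k_\ell$ sources, and the $\ell$-blocks are given to these groups in cyclic order. A group is sampled in the first slot of its block. For each $(\ell-1)$-cell of the block, the seed selects an independent, uniformly random $\mathbb F_2$-linear combination of these $k_\ell$ samples. The signal $Z_\ell(t)$ equals this combination throughout the cell. The aggregator sends
\begin{equation}
X_t=Z_1(t)+Z_2(t)+\dots+Z_L(t).
\end{equation}
Within an $\ell$-cell, the layers above $\ell$ are constant. The layers below $\ell$ vary quickly, but they involve few samples. Both kinds of interference thus occupy few dimensions.

\section{Channel Model and Block Error Probability}
A \emph{channel} is any stationary erasure process. An \emph{$S$-state Markov channel} is driven by a stationary irreducible Markov chain on $S$ states. Given the states, packets are erased independently, with a probability that depends on the current state. For $S=2$ this is the $\GE$ channel \cite{Gilbert,Elliott}.

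We first bound the error probability of the layered code for a given set of receptions. Put $d_\ell\triangleq1+\sum_{m<\ell}k_m$. Take $r$ received slots of an $\ell$-block that lie in distinct $(\ell-1)$-cells and meet $c$ of the $\ell$-cells. In each of the $b$ bit positions, the received vector has the form $\mathbf G\mathbf u+\mathbf H\mathbf v$. Here $\mathbf u$ holds the $k_\ell$ desired samples. For each of the $c$ cells, $\mathbf v$ holds the samples of the lower layers and the constant sum of the higher layers, so $\mathbf H$ has $cd_\ell$ columns. The $r\times k_\ell$ matrix $\mathbf G$ is uniform and independent of $\mathbf H$. A fixed nonzero vector is therefore mapped by $\mathbf G$ into the column space of $\mathbf H$ with probability at most $2^{cd_\ell-r}$. If this happens to no nonzero vector, then $\mathbf u$ is determined. A union bound gives the following lemma.

\begin{lemma}\label{lem:align}
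Let $r$ received slots of an $\ell$-block be chosen independently of the seed. If they lie in distinct $(\ell-1)$-cells and meet $c$ of the $\ell$-cells, then their packets determine the $k_\ell$ samples of the block except with probability at most $2^{k_\ell+cd_\ell-r}$.
\end{lemma}

We apply this to two systems. In both, $M$ is a sufficiently large integer, and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $L$.

\subsection{The Star System}
The channel has states $0,1,\dots,L$. In state $0$ every packet is erased, and the chain moves to state $\ell\ge1$ with probability $\alpha_\ell$. In state $\ell\ge 1$ a packet is received with probability $p_\ell$, and the chain returns to $0$ with probability $\beta_\ell$. There are no other changes of state. With $\Lambda\triangleq LM^5$, we set
\begin{equation}\label{eq:star}
\begin{gathered}
n_\ell=(\Lambda M)^\ell,\qquad k_\ell=M^3n_\ell,\qquad K_\ell=M^4n_\ell,\qquad h_\ell=M^2n_\ell h_{\ell-1},\\
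\alpha_\ell=\frac1{\Lambda^\ell T},\qquad \beta_\ell=\frac1{h_\ell},\qquad p_\ell=\frac{n_\ell}{h_\ell},\qquad B_\ell=\frac{M^3+3M^2}{\alpha_\ell}.
\end{gathered}
\end{equation}
Here $T$ is a multiple of $h_L$ that is sufficiently large in terms of $L$ and $M$. Each source of class $\ell$ has weight $\alpha_\ell/K_\ell$.

A visit to state $\ell$ delivers $n_\ell$ packets on average. The states below $\ell$ carry much less traffic than state $\ell$, and the states above $\ell$ occur too rarely to keep class $\ell$ fresh. Class $\ell$ therefore depends on state $\ell$.

\begin{lemma}\label{lem:starBEP}
In the star system, condition on all states, erasures and code coefficients before an $\ell$-block. The samples of the block are then recovered by its end except with probability $O(1/M)$.
\end{lemma}
\begin{proof}
Consider the first $\nu=M^3+2M^2$ visits to state $\ell$ that begin after the block starts. As $T\to\infty$, the expected time spent outside state $0$ during the block stays bounded, whatever the initial state. Hence the number of visits to $\ell$ that lie inside the block converges in law to a Poisson variable of mean $\alpha_\ell B_\ell=M^3+3M^2$. The probability that two of our $\nu$ visits meet the same $\ell$-cell tends to zero. By Chebyshev's inequality, for large $T$ all $\nu$ visits lie in the block and share no $\ell$-cell, except with probability $O(1/M)$.

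The lengths and reception patterns of the visits are i.i.d. The length of a visit is geometric with mean $h_\ell$, so its number of receptions has mean $n_\ell$ and variance at most $n_\ell+n_\ell^2$. By Chebyshev's inequality, the $\nu$ visits contain at least $k_\ell+\frac32M^2n_\ell$ receptions, except with probability $O(1/M)$.

Discard every reception that comes fewer than $h_{\ell-1}$ slots after another reception of the same visit. The expected number discarded per visit is at most $n_\ell p_\ell h_{\ell-1}=n_\ell/M^2$. A visit meets at most three $\ell$-cells on average, and $d_\ell\le 2n_\ell/M^3$. By Markov's inequality, the number of discarded receptions plus $d_\ell$ times the number of $\ell$-cells met is at most $\frac12M^2n_\ell$, except with probability $O(1/M)$.

Outside these events, the remaining receptions satisfy the conditions of Lemma~\ref{lem:align} with $r-cd_\ell\ge k_\ell+M^2n_\ell$.
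\end{proof}

\subsection{The Burst System}
This system is needed only for the exact constant in Theorem~\ref{thm:L}. We now set
\begin{equation}\label{eq:burst}
\begin{gathered}
k_\ell=K_\ell=M^{3\ell},\qquad n_\ell=(1+1/M)K_\ell,\qquad W_\ell=Mn_\ell^2h_{\ell-1},\qquad h_\ell=MW_\ell,\\
B_\ell=Q\triangleq h_L,\qquad T_\ell=M^\ell Q .
\end{gathered}
\end{equation}
Each source of class $\ell$ has weight $1/(K_\ell T_\ell)$. Let $\Theta$ be uniform on $\{0,\dots,T_L-1\}$. For each $\ell$ and each integer $j$ there is an \emph{$\ell$-burst} with nominal time $\Theta+jT_\ell$. Its window consists of $W_\ell$ consecutive slots and starts after a delay that is uniform on $\{0,\dots,Q-1\}$. In the window, $n_\ell$ slots are drawn uniformly with replacement. All these choices are independent, and a packet is received exactly when its slot is drawn in some burst. The channel consists of i.i.d.\ periods with a uniform phase, so it is stationary and ergodic. Every burst ends within $2Q$ slots of its nominal time.

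Given $\Theta$, the window of an $\ell$-burst lies in one $\ell$-cell except with probability at most $W_\ell/h_\ell=1/M$. Its draws lie in distinct $(\ell-1)$-cells except with probability at most $n_\ell^2h_{\ell-1}/W_\ell=1/M$. Moreover, $d_\ell\le2M^{3\ell-3}$, so $n_\ell-k_\ell-d_\ell\ge M$. Different $\ell$-bursts meet different blocks. Lemma~\ref{lem:align} thus yields the next lemma.

\begin{lemma}\label{lem:burstBEP}
In the burst system, given $\Theta$, the $\ell$-bursts succeed independently, each with probability at least $1-3/M$. A successful $\ell$-burst delivers a sample of every source of class $\ell$, taken no earlier than $Q$ slots before its nominal time.
\end{lemma}

\section{Analysis of Average $\AoI$}
We first bound the $\AoI$ of all schedules and of the layered code in these two systems. We then derive an inequality that every code obeys on every channel, and use it to bound the gain from above.

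\subsection{Analysis for Uncoded System}
A \emph{memoryless schedule} picks source $i$ with probability $x_i$, independently in each slot. Given the erasures, $D_i(s,t)=0$ then has probability $(1-x_i)^{R(s,t)}$. By \eqref{eq:area}, the average $\AoI$ of source $i$ converges to $F(1-x_i)$, where
\begin{equation}\label{eq:F}
F(z)\triangleq\lim_{\tau\to\infty}\frac1\tau\,\E\iint z^{R(s,t)}=\frac12+\sum_{n\ge1}\E\, z^{R(0,n)} .
\end{equation}
The second equality follows from stationarity and monotone convergence. Since $F$ is nondecreasing, $F(1-x)\le F(e^{-x})$. For the same reason we may allow $\sum_ix_i\le1$ and give the unused probability to any source.

For the lower bounds, fix an arbitrary schedule. We take horizons that are multiples of $T$ in the star system and of $T_L$ in the burst system. We pass to a subsequence along which the expected fraction of slots given to class $\ell$ converges to some $y_\ell$, where $\sum_\ell y_\ell=1$.

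\begin{lemma}\label{lem:starU}
In the star system, $\Du\ge(1-O(1/M))\,M^4L^2$.
\end{lemma}
\begin{proof}
Call $((m-1)T,mT]$ the $m$-th frame, and fix the seed. Given state $0$ at time $(m-1)T$, let $\phi_{i,m}$ be the probability that a packet of source $i$ is received in frame $m$ or that the state at time $mT$ is not $0$. Both events require leaving state $0$, so $\phi_{i,m}\le T\sum_j\alpha_j\le1/M$.

Let $\pi$ be the stationary law. Started from state $0$, the chain is in state $j\ge1$ at any given time with probability at most $\pi_j/\pi_0=\alpha_j/\beta_j$. Suppose source $i$ is in class $\ell$ and has $a_{i,m}$ slots in frame $m$. We bound separately a reception in a state $j\le\ell$, an entry into a state $j>\ell$, and a nonzero final state:
\[
\phi_{i,m}\le a_{i,m}\sum_{j\le\ell}\alpha_jn_j+T\sum_{j>\ell}\alpha_j+\sum_j\frac{\alpha_j}{\beta_j}
\le\frac{a_{i,m}\,\alpha_\ell n_\ell}{1-1/M}+\frac{3T\alpha_\ell}{\Lambda}.
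\]
Here we used $\alpha_jn_j=M^j/T$. We also used that $\sum_j\alpha_j/\beta_j\to0$ as $T\to\infty$, while $T\alpha_\ell$ does not depend on $T$.

Average over the seed, the frames and the sources of class $\ell$. The mean of $a_{i,m}$ tends to $Ty_\ell/K_\ell$. Since $-\ln(1-\phi)\le\phi/(1-1/M)$ for $\phi\le1/M$, the mean of $-\ln(1-\phi_{i,m})$ is asymptotically at most
\[
g_\ell\triangleq\frac{T\alpha_\ell}{M^4(1-1/M)^2}\Big(y_\ell+\frac3{LM}\Big)=O(1/M).
\]
Let $t$ lie in frame $m$. If no packet of source $i$ is received in frames $m-d,\dots,m$, then $\delta_i(t)\ge dT$. By the Markov property, for the fixed seed,
\[
\E\,\delta_i(t)\ge\pi_0T\sum_{d=1}^{m-1}\ \prod_{j=m-d}^{m}(1-\phi_{i,j}).
\]
Apply Jensen's inequality to the average of the product for each fixed $d$, and then Fatou's lemma to the sum over $d$. The mean $\AoI$ of class $\ell$ is asymptotically at least
\[
\pi_0T\sum_{d\ge1}e^{-(d+1)g_\ell}\ge\frac{\pi_0Te^{-2g_\ell}}{g_\ell}\ge\frac{(1-O(1/M))\,M^4}{\alpha_\ell\,\big(y_\ell+3/(LM)\big)},
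\]
since $\pi_0\to1$ as $T\to\infty$. Class $\ell$ has total weight $\alpha_\ell$, and the Cauchy-Schwarz inequality gives $\sum_\ell(y_\ell+3/(LM))^{-1}\ge L^2/(1+3/M)$.
\end{proof}

\begin{lemma}\label{lem:burstU}
In the burst system, for every integer $N\ge1$,
\[
\Du\ge L\Big(\frac12+\sum_{d=1}^Ne^{-d/L}-O(N^2/M)\Big).
\]
\end{lemma}
\begin{proof}
Choose a source $i$ of class $\ell$ uniformly. Choose $u$ uniformly among the nominal times of the $\ell$-bursts in $(0,\tau]$. Then $u$ is uniform on $\{1,\dots,\tau\}$ and independent of the seed. We ignore values of $u$ within $(N+1)T_\ell$ of either end, whose probability vanishes as $\tau\to\infty$.

For $0\le m<N$, let $\xi_m$ be the fraction of slots given to $i$ in the window of the $\ell$-burst with nominal time $u-mT_\ell$. Then $\E\,\xi_m\to y_\ell/K_\ell$. At most $M$ sources can have a fraction above $1/M$, so $P(\xi_m>1/M)\le M/K_\ell\le1/M$. Let $\mathcal A_d$ be the event that no slot of $i$ is drawn in the bursts $m=0,\dots,d-1$. By Jensen's inequality, for large $\tau$,
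\[
P(\mathcal A_d)=\E\prod_{m<d}(1-\xi_m)^{n_\ell}
\ge\E\exp\Big(-\frac{n_\ell\sum_{m<d}\xi_m}{1-1/M}\Big)-\frac dM\ge e^{-dy_\ell}-O(d/M).
\]
Let $\mathcal B$ be the event that a burst of another level delivers a packet of $i$ during $(u-NT_\ell,u+T_\ell)$. The nominal times of all higher levels lie in $\Theta+MT_\ell\mathbb Z$, so a higher burst meets this interval with probability $O(N/M)$. The lower levels deliver $O(N)\sum_{j<\ell}M^{\ell-j}n_j=O(NK_\ell/M^2)$ packets in it. Hence $P(\mathcal B)=O(N/M)$.

Outside $\mathcal B$, for $u+2Q\le t<u+T_\ell$,
\[
\delta_i(t)\ge t-u-2Q+T_\ell\sum_{d=1}^N\mathbf 1\{\mathcal A_d\}.
\]
Integrate over $t$ and use $Q\le T_\ell/M$. The mean $\AoI$ of class $\ell$ is asymptotically at least $T_\ell\big(\frac12+\sum_{d=1}^Ne^{-dy_\ell}-O(N^2/M)\big)$. This class has total weight $1/T_\ell$, and $\sum_\ell e^{-dy_\ell}\ge Le^{-d/L}$ by convexity.
\end{proof}

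\subsection{Analysis for Layered Coded System}
Suppose that the delivery attempts for a source have nominal times $Y$ slots apart. Suppose also that a successful attempt delivers, at most $a$ slots after its nominal time, a sample taken at most $a'$ slots before that time. If any $j$ consecutive attempts all fail with probability at most $\varepsilon^j$, then the average $\AoI$ of the source is at most
\[
a+a'+Y\Big(\frac12+\sum_{j\ge1}\varepsilon^j\Big).
\]
For class $\ell$ of the star system, $Y=MB_\ell$, $a=B_\ell$ and $a'=0$. In the burst system, $Y=T_\ell$, $a=2Q$ and $a'=Q$. Lemmas~\ref{lem:starBEP} and~\ref{lem:burstBEP} give $\varepsilon=O(1/M)$ in both cases. Summing with the weights, we obtain $\Dc\le(1+O(1/M))M^4L/2$ in the star system and $\Dc\le(1+O(1/M))L/2$ in the burst system. We compare these with Lemmas~\ref{lem:starU} and~\ref{lem:burstU}, noting that $1+2\sum_{d\ge1}e^{-d/L}=\coth\frac1{2L}$, and arrive at the following lemma.

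\begin{lemma}\label{lem:lower}
The star system has $L+1$ channel states, at most $2M^4(LM^6)^L$ sources, and gain $\cG\ge(1-O(1/M))\,2L$. The burst system has $L$ classes and satisfies $\liminf_{M\to\infty}\cG\ge\coth\frac1{2L}$.
\end{lemma}

\subsection{Analysis for Arbitrary Coded Systems}
The next lemma bounds the cost of losing each recovered sample independently. It allows arbitrary decoding delays.

\begin{lemma}\label{lem:thin}
For every clairvoyant code, every realization of the seed and the erasures, and every $0<\theta<1$,
\[
\iint\theta^{D_i(s,t)}\le\frac{1+\theta}{1-\theta}\int_0^\tau\delta_i(t)\,dt .
\]
\end{lemma}
\begin{proof}
Represent each sample of source $i$ that is recovered before time $\tau$ by the closed interval from its sampling time to its recovery time. Then $D_i(s,t)$ counts the intervals contained in $(s,t]$. Deleting an interval that contains another does not increase $D_i$ and does not change the region $\{D_i=0\}$. We may therefore assume that the intervals are $[s_j,t_j]$ with $s_1<\dots<s_n$ and $t_1<\dots<t_n$.

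Put $s_0=t_0=0$, $s_{n+1}=t_{n+1}=\tau$, $a_j=s_{j+1}-s_j$ and $a'_j=t_{j+1}-t_j$. Let $I$ be the area of $\{D_i=0\}$. This region contains the triangles $s_j\le s<t<s_{j+1}$, and also the triangles $t_j\le s<t<t_{j+1}$. Hence $\sum_ja_j^2\le2I$ and $\sum_j(a'_j)^2\le2I$.

For $s\in[s_j,s_{j+1})$ and $t\in[t_k,t_{k+1})$ we have $D_i(s,t)=\max\{k-j,0\}$. For $m\ge1$, the area of $\{D_i=m\}$ is thus at most $\sum_ja_ja'_{j+m}\le2I$. It follows that $\iint\theta^{D_i}\le I(1+2\sum_{m\ge1}\theta^m)$, and \eqref{eq:area} completes the proof.
\end{proof}

Now fix any channel and any clairvoyant code with finite $\Delta$. Choose a sequence of horizons along which every $\Delta_i(\tau)$ converges, and call the limits $C_i$. Then $C_i\ge1/2$ and $\sum_iw_iC_i\le\Delta$.

Fix the seed and the erasures. The samples counted by the $D_i(s,t)$ are functions of the samples taken up to time $s$ and of the $R(s,t)$ packets received in $(s,t]$. They are also independent of those earlier samples. Comparing entropies gives $\sum_iD_i(s,t)\le R(s,t)$.

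Let $y_i>0$ sum to one over a set $\mathcal I$ of sources, and let $\lambda>0$. By convexity,
\[
e^{-\lambda R(s,t)}\le\exp\Big(-\lambda\sum_{i\in\mathcal I}D_i(s,t)\Big)\le\sum_{i\in\mathcal I}y_i\,e^{-\lambda D_i(s,t)/y_i}.
\]
We integrate, apply Lemma~\ref{lem:thin} with $\theta=e^{-\lambda/y_i}$, take expectations and pass to the limit. Since $\coth z\le1+1/z$ for $z>0$, this proves the inequality behind Theorems~\ref{thm:S}--\ref{thm:K}.

\begin{lemma}\label{lem:master}
For every $\lambda>0$ and all positive $(y_i)_{i\in\mathcal I}$ with sum one,
\begin{equation}\label{eq:master}
F(e^{-\lambda})\le\sum_{i\in\mathcal I}y_i\coth\Big(\frac{\lambda}{2y_i}\Big)C_i\le\sum_{i\in\mathcal I}\Big(y_i+\frac{2y_i^2}{\lambda}\Big)C_i .
\end{equation}
\end{lemma}

\subsection{Analysis of the Coding Gain}
We begin with Markov channels. We may assume that some state has erasure probability below one. For $0<\sigma\le1$, put
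\[
z=\frac{1-\sigma}{1+\sigma},\qquad A(\sigma)\triangleq F(z),\qquad f(\sigma)\triangleq\sigma A(\sigma).
\]
By \eqref{eq:F}, $A$ is positive and nonincreasing, and $A(\sigma)\to\infty$ as $\sigma\to0$. We need two further properties.

First, $f$ is nondecreasing. Indeed, if the receptions cut $(0,\tau)$ into gaps $g_0,\dots,g_n$, then the Poisson kernel formula gives
\[
\sigma\iint z^{R(s,t)}=\frac\sigma2\sum_{j,k}g_jg_kz^{|j-k|}
=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\sigma^2\,\big|\sum_jg_je^{\mathrm ij\omega}\big|^2}{\sigma^2\cos^2(\omega/2)+\sin^2(\omega/2)}\,d\omega ,
\]
and the integrand is nondecreasing in $\sigma$.

Second, $f$ is rational of low degree. Let $\Pi$ be the transition matrix, $\pi$ the stationary row vector and $\epsilon_j$ the erasure probability in state $j$. Put $\mathbf D_z=\mathrm{diag}(\epsilon_j+(1-\epsilon_j)z)$. For $z<1$, irreducibility implies that $\mathbf D_z\Pi$ has spectral radius below one. By \eqref{eq:F},
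\[
F(z)=\pi(\mathbf I-\mathbf D_z\Pi)^{-1}\mathbf 1-\tfrac12 .
\]
By Cramer's rule, $f=p/q$ for polynomials $p,q$ in $\sigma$ of degree at most $S+1$, with $q\ne0$ on $(0,1]$.

The quantity $1/f(\sigma)$ measures the throughput that the channel offers on the time scale $A(\sigma)$. The next lemma shows that it can grow appreciably on only about $S$ separate time scales.

\begin{lemma}\label{lem:rank}
Let $0<\eta<1$ and $v=9/\eta^2$. Suppose that $1\ge\sigma_1>\sigma_1'>\dots>\sigma_n>\sigma_n'>0$ satisfy
\[
f(\sigma_j')=(1-\eta)f(\sigma_j)\quad(j\le n),\qquad A(\sigma_{j+1})=vA(\sigma_j')\quad(j<n).
\]
Then $n\le S+1$.
\end{lemma}
\begin{proof}
Write $f[\sigma,\sigma']=(f(\sigma)-f(\sigma'))/(\sigma-\sigma')$, and consider the $n\times n$ matrix
\[
\Gamma_{jk}=v^{(j-k)/2}\,\frac{f[\sigma_j,\sigma_k']}{A(\sigma_j)}.
\]
The function $q(\sigma)q(\sigma')f[\sigma,\sigma']$ is a polynomial of degree at most $S$ in $\sigma$. Hence $\Gamma$ has rank at most $S+1$.

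For $\sigma>\sigma'$, the monotonicity of $f$ and $A$ gives $0\le f[\sigma,\sigma']\le A(\sigma)$. For $k>j$ this yields $0\le\Gamma_{jk}\le v^{-(k-j)/2}$. For $k<j$ we have $A(\sigma_k')\le v^{-(j-k)}A(\sigma_j)$, so $0\le\Gamma_{jk}\le v^{-(j-k)/2}$. The off-diagonal entries of each row therefore sum to less than $2/(\sqrt v-1)\le\eta$. On the other hand, $\Gamma_{jj}=\eta\sigma_j/(\sigma_j-\sigma_j')\ge\eta$. Thus $\Gamma$ is strictly diagonally dominant, and its rank is $n$.
\end{proof}

We can now state the main result. In Theorems~\ref{thm:S}--\ref{thm:K}, the upper bounds remain valid if $\Dc$ is replaced by the infimum over clairvoyant codes.

\begin{theorem}\label{thm:S}
For $S\ge2$, let $\cG_{\mathsf{states}}(S)$ be the supremum of $\cG$ over all $S$-state Markov channels, all numbers of sources and all weights. For every $0<\eta<1$,
\begin{equation}\label{eq:S}
2(S-1)\le\cG_{\mathsf{states}}(S)\le\max\Big\{\frac{2(S+2)}{(1-\eta)^2},\ \frac9{\eta^3}\Big\}.
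\end{equation}
In particular, $\cG_{\mathsf{states}}(S)=2S+O(S^{2/3})$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $L=S-1$ and $M\to\infty$. For the upper bound, we construct a memoryless schedule under which the average $\AoI$ of each source $i$ is at most $C_i$ times the right side of \eqref{eq:S}.

Let $v=9/\eta^2$ and $\sigma_1=1$. Given $\sigma_j$, choose $\sigma_j'<\sigma_j$ with $f(\sigma'_j)=(1-\eta)f(\sigma_j)$ if such a point exists. Then choose $\sigma_{j+1}<\sigma_j'$ with $A(\sigma_{j+1})=vA(\sigma_j')$, which is possible because $A$ is continuous and unbounded. By Lemma~\ref{lem:rank}, the first of these choices fails at some index $J\le S+2$. By continuity, $f>(1-\eta)f(\sigma_J)$ on $(0,\sigma_J]$. We finally choose $\sigma_J'<\sigma_J$ so small that $\eta A(\sigma_J')\ge\max_iC_i$. Thus
\begin{equation}\label{eq:flat}
f(\sigma_j')\ge(1-\eta)f(\sigma_j),\qquad 1\le j\le J.
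\end{equation}

Put source $i$ in the set $\mathcal I_j$ with the least $j$ such that $C_i\le\eta A(\sigma_j')$. For a nonempty $\mathcal I_j$, let $r_j=\sum_{i\in\mathcal I_j}1/C_i$ and $y_i=1/(r_jC_i)$. Apply \eqref{eq:master} with $\lambda$ defined by $\tanh(\lambda/2)=\sigma_j'$, so that $F(e^{-\lambda})=A(\sigma_j')$ and $2/\lambda\le1/\sigma_j'$. Since $\sum_{i\in\mathcal I_j}y_i^2C_i=1/r_j$, we get
\[
A(\sigma_j')\le\eta A(\sigma_j')+\frac1{\sigma_j'r_j}.
\]
Together with \eqref{eq:flat}, this gives $r_jf(\sigma_j)\le(1-\eta)^{-2}$.

Schedule source $i\in\mathcal I_j$ with probability $x_i=y_i/J$. These probabilities sum to at most one. The average $\AoI$ of source $i$ is at most $A(\sigma)$, where $\sigma=x_i/(2-x_i)\ge x_i/2$. If $\sigma\le\sigma_j$, then
\[
A(\sigma)\le\frac{f(\sigma_j)}{\sigma}\le2Jr_jf(\sigma_j)\,C_i\le\frac{2(S+2)}{(1-\eta)^2}\,C_i .
\]
If $\sigma>\sigma_j$, then $j\ge2$, and the minimality of $j$ gives
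\[
A(\sigma)\le A(\sigma_j)=vA(\sigma_{j-1}')<\frac{9}{\eta^3}\,C_i .
\]
This proves \eqref{eq:S}. For large $S$, take $\eta=2S^{-1/3}$.
\end{proof}

We turn to arbitrary stationary channels. Suppose there are at most $L$ classes, and schedule each source of class $\ell$ with probability $x=1/(LK_\ell)$. Apply the first inequality in \eqref{eq:master} to this class, with $y_i=1/K_\ell$ and $\lambda=x$. It shows that $F(1-x)$ is at most $\coth\frac1{2L}$ times the mean of $C_i$ over the class. Summing over the classes with their weights gives $\cG\le\coth\frac1{2L}$. The burst system matches this bound by Lemma~\ref{lem:lower}, and we obtain the following theorem.

\begin{theorem}\label{thm:L}
For every $L\ge1$, the supremum of $\cG$ over all stationary channels and all systems whose weights take at most $L$ values is
\[
\coth\frac1{2L}=\frac{e^{1/L}+1}{e^{1/L}-1}.
\]
\end{theorem}

Unequal weights are thus necessary for a gain above $(e+1)/(e-1)\approx2.164$. A large gain also requires many sources, as we show next.

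\begin{theorem}\label{thm:K}
As $K\to\infty$, the supremum of $\cG$ over all stationary channels and all weighted systems with at most $K$ sources is
\[
(2+o(1))\,\frac{\ln K}{\ln\ln K}.
\]
The same holds if the supremum is restricted to Markov channels.
\end{theorem}
\begin{proof}
For the lower bound, use the star system with $M=\lceil\ln\ln K\rceil$ and the largest $L$ such that $2M^4(LM^6)^L\le K$. Then $L\sim\ln K/\ln\ln K$, and Lemma~\ref{lem:lower} applies.

For the upper bound, scale the weights so that $w_1=\max_iw_i=1$. Put $\kappa=\ln K/(\ln\ln K)^2$ and $J=\lceil\log_\kappa K\rceil+2$. For $1\le j<J$, let $\mathcal I_j$ contain the sources with $\kappa^{-j}<\sqrt{w_i}\le\kappa^{1-j}$. On each nonempty $\mathcal I_j$, let $y_i$ be proportional to $\sqrt{w_i}$ with sum one, and set $x_i=y_i/J$. For $i,m\in\mathcal I_j$ we have $y_i\le\kappa y_m$. Hence \eqref{eq:master} with $\lambda=x_i$ gives
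\[
F(1-x_i)\le\frac{2J+\kappa}{y_i}\sum_{m\in\mathcal I_j}y_m^2C_m .
\]
Multiply by $y_i^2$ and sum over $i\in\mathcal I_j$. Since $y_i^2$ is proportional to $w_i$,
\[
\sum_{i\in\mathcal I_j}w_iF(1-x_i)\le(2J+\kappa)\sum_{i\in\mathcal I_j}w_iC_i .
\]
Each remaining source has $w_i\le(K\kappa)^{-2}$, and we give it $x_i=1/(KJ)$. By \eqref{eq:master} with $\mathcal I=\{1\}$, its average $\AoI$ is at most $3KJC_1$. These sources therefore contribute at most $3J\kappa^{-2}w_1C_1$ in total. All the $x_i$ sum to at most one, so $\cG\le2J+\kappa+3J/\kappa^2$. Finally, $J\sim\ln K/\ln\ln K$, $\kappa\to\infty$ and $\kappa=o(J)$.
\end{proof}

It remains to see whether $\MDS$ coding can reach these gains. In an \emph{$\MDS$ block scheme}, the slots are partitioned into finite blocks, which may be interleaved. Each block carries a codeword of a systematic $(n,k)$-$\MDS$ code, where $n$ and $k$ may vary between blocks. Its information packets are $k$ distinct samples of any sources, taken no later than the first slot of the block and used in no other block. A sample is then recovered exactly when its own packet, or any $k$ packets of its block, have been received.

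\begin{theorem}\label{thm:MDS}
On every channel and for all weights, every $\MDS$ block scheme has $\Delta\ge\frac3{11}\Du$.
\end{theorem}
\begin{proof}
Let $\theta=4/7$, so that $e^{-\theta}\le\theta$. We build a schedule that, independently in each slot, selects one information packet of that slot's block and sends a fresh sample of its source. In a parity slot the selection is uniform. In the systematic slot of packet $j$, it is uniform with probability $\theta$ and equals $j$ otherwise. Let $\rho_{t,j}$ be the probability of selecting $j$ in slot $t$, so that $\rho_{t,j}\ge\theta/k$ throughout the block of $j$.

Fix the erasures and the seed of the $\MDS$ scheme. For a sample $j$ that the scheme recovers, let $E_j$ be the set of received slots of its block up to its recovery time. None of these slots precedes the sampling time of $j$. Either $E_j$ contains the systematic slot of $j$, or $|E_j|\ge k$. In both cases,
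\[
\prod_{t\in E_j}(1-\rho_{t,j})\le\max\{\theta,(1-\theta/k)^k\}=\theta .
\]
Selections in one slot are mutually exclusive, and $1-\sum_j\rho_{t,j}\le\prod_j(1-\rho_{t,j})$ for any set of indices $j$. Hence the schedule delivers no packet of source $i$ in $(s,t]$ with probability at most $\theta^{D_i(s,t)}$, where $D_i$ refers to the $\MDS$ scheme. By \eqref{eq:area} and Lemma~\ref{lem:thin}, the schedule increases each $\Delta_i(\tau)$ by a factor of at most $(1+\theta)/(1-\theta)=11/3$.
\end{proof}

The scheme of \cite{SM} samples each source just before its own systematic slot, instead of at the start of the block. This lowers each age by fewer than $K$ slots, which is negligible in the star system as $T\to\infty$. Combining Theorem~\ref{thm:MDS} with Lemma~\ref{lem:lower}, and noting that $6/11>1/2$, gives the following corollary.

\begin{corollary}
For every $S\ge2$, there is a weighted system with an $S$-state Markov channel in which every $\MDS$ block scheme, as well as the scheme of \cite{SM}, has at least $(S-1)/2$ times the weighted average $\AoI$ of the layered code.
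\end{corollary}

\end{document}
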